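# A Short Proof of the Constant Rank Optimality Conditions in Continuous-Time Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte and de Oliveira obtained first and second order necessary optimality conditions, with essentially bounded multipliers, for continuous-time problems with equality and inequality constraints. Their hypotheses include twice continuously differentiable data, bounds along the optimal solution, a constant rank condition on the constraint Jacobian with slack variables, and a uniform lower bound on a Gram determinant. We give a short, self-contained proof of their theorem. Feasible variations are obtained by projecting a direction onto the kernel of the Jacobian and integrating. No inverse function, implicit function, rank or measurable selection theorem is used. The proof gives the second order inequality at almost every instant, and it does not need the original equicontinuity assumption on the constraint gradients.

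**Keywords** Continuous-time programming · Constant rank condition · Karush-Kuhn-Tucker conditions · Second order conditions · Picard iteration

**Mathematics Subject Classification (2020)** 90C30 · 90C46

## 1 Introduction

Continuous-time programming grew out of the work of Bellman [2] on bottleneck problems. In the form studied here, an integral is maximized over essentially bounded functions that satisfy constraints at almost every instant. Conditions of Karush-Kuhn-Tucker (KKT) type for this problem were derived by Monte and de Oliveira under a full rank condition [7], a Mangasarian-Fromovitz condition [8] and a constant rank condition [9]. The last of these adapts the constraint qualification of Janin [5], and it also yields second order conditions.

The main difficulty in [9] is to construct feasible variations that are measurable in time and defined on a neighborhood whose size does not depend on time. Redundant constraints are first expressed as functions of the others, by means of four lemmas and the uniform inverse mapping theorem of de Pinho and Vinter [12]. The remaining constraints are then solved by a uniform implicit function theorem. Finally, the resulting unconstrained functional on $L^\infty$ is differentiated twice.

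More recently, Monte et al. [10] obtained asymptotic KKT conditions from Ekeland's principle and a weak maximum principle, and Moreira et al. [11] introduced the corresponding constraint qualification. These results are of first order, and we know of no later proof of the main theorem of [9]. One could also reduce the problem to finite dimensions by measurable selection, as in Rockafellar and Wets [14, Chapter 14], and then apply the constant rank theory of Andreani et al. [1] or its simplified treatment by Ribeiro and Sachine [13]. That route needs a selection theorem, the inverse function theorem and a rank theorem.

In this paper, the main theorem of [9] (Theorem 3 there and here) is proved without these tools. Its hypotheses are recalled below as (H1)–(H3), (H5) and (CRCQ). The proof rests on one observation. Let $\Pi(z,t)$ be the orthogonal projection onto the kernel of the constraint Jacobian. For a direction with $\|\gamma(t)\|\le 1$, consider the differential equation
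$$\frac{d\xi}{ds}=\Pi(\xi,t)\gamma(t),$$
in which $t$ is only a parameter. Constant rank makes the right-hand side locally Lipschitz in $\xi$. Every equality constraint is conserved along solutions, so redundant constraints need not be removed. The speed is at most one, so the solutions exist on an interval independent of $t$, with no uniform estimate on the data. Their measurability in $t$ comes from the Picard iterates.

The ingredients are classical. Moving along a constraint set by a projected differential equation is a known device for linearly independent gradients; see Tanabe [15], and McCormick [6] for feasible arcs in second order conditions. The smoothness of the projection under constant rank can be found in Golub and Pereyra [3]. Modifying a solution only where the integrand improves is the usual decomposability argument [14, Chapter 14]. The formula for the multipliers, the slack variables and the two test directions in Section 5 are taken from [9]. Our contribution is to show that the projected equation replaces all the uniform constructions of [9].

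Section 2 fixes the problem and the hypotheses, and Section 3 constructs the variations. Equality constraints are treated in Section 4 and the general problem in Section 5.

## 2 Preliminaries

We study the problem
$$
\begin{aligned}
&\text{maximize} && P(z)=\int_0^T\phi(z(t),t)\,dt\\
&\text{subject to} && h(z(t),t)=0,\quad g(z(t),t)\ge 0\quad\text{a.e. } t\in[0,T],\\
& && z\in L^\infty([0,T];\mathbb R^n),
\end{aligned}\tag{CTP}
$$
where $\phi$, $h$ and $g$ map $\mathbb R^n\times[0,T]$ into $\mathbb R$, $\mathbb R^p$ and $\mathbb R^m$, respectively. The case $m=0$ is called (PEC).

Norms are Euclidean, $B$ and $\bar B$ are the open and closed unit balls, and $A'$ is the transpose of $A$. The symbol $\nabla$ never acts on $t$. The rows of the Jacobian $\nabla h$ are the $\nabla h_i'$. Measurable means Lebesgue measurable.

A feasible $\bar z$ is a *local optimal solution* if $P(\bar z)$ is finite and, for some $\varepsilon>0$, no feasible $z$ with $\|z(t)-\bar z(t)\|\le\varepsilon$ a.e. has $P(z)>P(\bar z)$. Finiteness is tacit in [9]. Without it, every $z$ would be optimal for $\phi(z,t)=z+1/t$.

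The hypotheses at $\bar z$ are the following.

**(H1)** The function $\phi$ is measurable in $t$ for every $z$, and of class $C^2$ in $z$ on $\bar z(t)+\varepsilon B$ for a.e. $t$. For some $K_\phi>0$, $\|\nabla\phi(\bar z(t),t)\|\le K_\phi$ a.e.

**(H2)** The maps $h$ and $g$ are measurable in $t$ for every $z$, and of class $C^2$ in $z$ on $\bar z(t)+\varepsilon B$ for a.e. $t$. The function $g(\bar z(\cdot),\cdot)$ is essentially bounded.

**(H3)** The Jacobians $\nabla h(\bar z(\cdot),\cdot)$ and $\nabla g(\bar z(\cdot),\cdot)$ are essentially bounded.

In [9], (H3) also requires a modulus of continuity for $\nabla(h,g)(\cdot,t)$ that is independent of $t$. We do not assume this.

We take one $\varepsilon$ small enough for local optimality and for all the hypotheses in use, and we ignore the null set of instants at which a hypothesis or a constraint on $\bar z$ fails. Put
$$\rho=\varepsilon/2,\qquad D(t)=\bar z(t)+\rho\bar B.$$

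**Proposition 1** *Assume (H1) and (H2). If $z(\cdot)$ is measurable and $z(t)\in D(t)$, then $\phi$, $h$, $g$ and their first and second derivatives, evaluated at $(z(t),t)$, are measurable in $t$.*

*Proof* Let $F$ be $\phi$, $h$ or $g$, and let $z_k$ be simple functions converging pointwise to $z$. For $\|a\|<\rho$, the function $F(z(t)+a,t)=\lim_k F(z_k(t)+a,t)$ is measurable. The derivatives are limits of first and second difference quotients formed from such functions. □

The only existence theorem we use is the following; see Hartman [4, Chapter II].

**Theorem 1 (Picard-Lindelöf)** *Let $D=z_0+\rho\bar B$, and let $V:D\to\mathbb R^n$ be Lipschitz with $\|V\|\le1$. Then the iterates*
$$\xi^0(s)=z_0,\qquad \xi^{k+1}(s)=z_0+\int_0^sV(\xi^k(\sigma))\,d\sigma$$
*are continuous maps from $[-\rho,\rho]$ into $D$. They converge uniformly to a $C^1$ solution of $\dot\xi=V(\xi)$, $\xi(0)=z_0$.*

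Indeed, if $\ell$ is a Lipschitz constant of $V$, induction gives $\|\xi^k(s)-z_0\|\le|s|$ and $\|\xi^{k+1}(s)-\xi^k(s)\|\le\ell^k|s|^{k+1}/(k+1)!$. What matters below is that the interval $[-\rho,\rho]$ does not depend on $\ell$.

## 3 Technical Lemmas

Throughout this section, $\bar z$ is a local optimal solution of (PEC), (H1) and (H2) hold, and $\nabla h(\cdot,t)$ has constant rank on $\bar z(t)+\varepsilon B$ for a.e. $t$. Let $\Pi(z,t)$ be the orthogonal projection of $\mathbb R^n$ onto $\ker\nabla h(z,t)$.

**Lemma 1** *The map $\Pi(\cdot,t)$ is Lipschitz on $D(t)$, with a constant that may depend on $t$. If $z(\cdot)$ is measurable and $z(t)\in D(t)$, then $\Pi(z(t),t)$ is measurable in $t$.*

*Proof* Fix $t$ and $z_0\in\bar z(t)+\varepsilon B$. Choose rows of $\nabla h(z_0,t)$ that form a basis of its row space, and let $R(z)$ consist of the same rows of $\nabla h(z,t)$. Near $z_0$ these rows remain independent. Since the rank is constant, they still span the row space. Hence, near $z_0$,
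$$\Pi(z,t)=I_n-R(z)'[R(z)R(z)']^{-1}R(z),$$
with $\Pi=I_n$ if the rank is zero. So $\Pi(\cdot,t)$ is $C^1$ on the open ball, and therefore Lipschitz on the compact convex set $D(t)$.

For any matrix $A$ with $n$ columns, diagonalizing $A'A$ shows that $(I_n+kA'A)^{-1}$ tends to the orthogonal projection onto $\ker A$ as $k\to\infty$. Taking $A=\nabla h(z(t),t)$, measurability follows from Proposition 1. □

**Lemma 2** *Let $\gamma$ be measurable, with $\|\gamma(t)\|\le1$ and $\nabla h(\bar z(t),t)\gamma(t)=0$ a.e. Then for a.e. $t$ there is a $C^1$ arc $\xi_t:[-\rho,\rho]\to D(t)$ such that $\xi_t(0)=\bar z(t)$, $\dot\xi_t(0)=\gamma(t)$ and*
$$h(\xi_t(s),t)=0,\qquad \phi(\xi_t(s),t)\le\phi(\bar z(t),t)\qquad\text{for all } |s|\le\rho. \tag{1}$$

*Proof* STEP 1: (Feasible arcs) By Lemma 1, the field $\Pi(\cdot,t)\gamma(t)$ is Lipschitz on $D(t)$, and its norm is at most one. Theorem 1 gives a solution $\xi_t:[-\rho,\rho]\to D(t)$ of
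$$\dot\xi_t(s)=\Pi(\xi_t(s),t)\gamma(t),\qquad \xi_t(0)=\bar z(t).$$
Since $\gamma(t)\in\ker\nabla h(\bar z(t),t)$, we have $\dot\xi_t(0)=\gamma(t)$. Moreover,
$$\frac{d}{ds}h(\xi_t(s),t)=\nabla h(\xi_t(s),t)\,\Pi(\xi_t(s),t)\,\gamma(t)=0,$$
which proves the equality in (1).

Each Picard iterate is measurable in $t$ for every fixed $s$. This follows by induction from Lemma 1, because the integral defining the next iterate is a limit of Riemann sums. Thus $t\mapsto\xi_t(s)$ is measurable.

STEP 2: (Optimality along the arcs) Fix $s$ and put $\Delta(t)=\phi(\xi_t(s),t)-\phi(\bar z(t),t)$. Suppose that $\Delta>0$ on a set of positive measure. Then $E=\{t:0<\Delta(t)\le k\}$ has positive measure for some $k$. Define $z(t)=\xi_t(s)$ on $E$ and $z(t)=\bar z(t)$ elsewhere. This function stays within $\rho$ of $\bar z$, is feasible by Step 1, and satisfies
$$P(z)=P(\bar z)+\int_E\Delta(t)\,dt>P(\bar z).$$
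This contradicts local optimality, so $\Delta\le0$ a.e. Consequently, outside a single null set, the inequality in (1) holds for all rational $s\in[-\rho,\rho]$. By continuity it holds for all $s\in[-\rho,\rho]$. □

## 4 Optimality Conditions under Equality Constraints

We first recall the assumptions of [9] for (PEC).

**Definition 1** Problem (PEC) satisfies (CRCQ) at $\bar z$ if, for some $\varepsilon>0$ and a.e. $t$, the rank of $\nabla h(\cdot,t)$ is constant on $\bar z(t)+\varepsilon B$.

**(H4)** The matrix $\nabla h(\bar z(t),t)$ has rank $r$ a.e., and some fixed choice of $r$ of its rows forms a matrix $\Upsilon(t)$ with $\det[\Upsilon(t)\Upsilon(t)']\ge C$ a.e., for a constant $C>0$.

**Theorem 2** *Suppose that (H1)–(H4) and (CRCQ) hold at a local optimal solution $\bar z$ of (PEC). Then there is $u\in L^\infty([0,T];\mathbb R^p)$ such that $L(z,t)=\phi(z,t)+u(t)'h(z,t)$ satisfies*
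$$\nabla L(\bar z(t),t)=0\quad\text{a.e. } t\in[0,T]. \tag{2}$$
*Moreover, for every measurable $\gamma$, bounded or not, with $\nabla h(\bar z(t),t)\gamma(t)=0$ a.e.,*
$$\gamma(t)'\nabla^2L(\bar z(t),t)\gamma(t)\le0\quad\text{a.e. } t\in[0,T]. \tag{3}$$

*Proof* STEP 1: (First order condition) Let $q(t)=\Pi(\bar z(t),t)\nabla\phi(\bar z(t),t)$, and apply Lemma 2 to $\gamma=q/K_\phi$. By (1), the function $s\mapsto\phi(\xi_t(s),t)$ has a maximum at $s=0$. Hence
$$0=\nabla\phi(\bar z(t),t)'q(t)=\|q(t)\|^2\quad\text{a.e.}$$
So $\nabla\phi(\bar z(t),t)$ is orthogonal to $\ker\nabla h(\bar z(t),t)$, that is, it lies in the row space of $\nabla h(\bar z(t),t)$. If $r=0$, take $u=0$. Otherwise, the rows of $\Upsilon(t)$ are a basis of this space by (H4). Therefore $\nabla\phi(\bar z(t),t)+\Upsilon(t)'\mu(t)=0$, where
$$\mu(t)=-[\Upsilon(t)\Upsilon(t)']^{-1}\Upsilon(t)\nabla\phi(\bar z(t),t).$$
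By Cramer's rule, (H1), (H3) and (H4), the function $\mu$ is measurable and essentially bounded. Completing it with zeros for the rows not in $\Upsilon$ gives $u$ and proves (2).

STEP 2: (Second order condition) Dividing $\gamma(t)$ by $1+\|\gamma(t)\|$ does not affect (3), so we may assume $\|\gamma(t)\|\le1$. Lemma 2 gives arcs $\xi_t(s)=\bar z(t)+s\gamma(t)+o(s)$. For a.e. fixed $t$, relations (1) and (2) and Taylor's formula yield
$$
\begin{aligned}
0\ge\phi(\xi_t(s),t)-\phi(\bar z(t),t)&=L(\xi_t(s),t)-L(\bar z(t),t)\\
&=\frac{s^2}{2}\,\gamma(t)'\nabla^2L(\bar z(t),t)\gamma(t)+o(s^2).
\end{aligned}
$$
Dividing by $s^2$ and letting $s\to0$ proves (3). □

*Remark 1* The left-hand side of (3) is measurable and nonpositive, so its integral exists in $[-\infty,0]$. This gives [9, Theorem 2]. The value $-\infty$ can occur even under the hypotheses of [9]. For the unconstrained problem with $\phi(z,t)=-z^2/(t+z^2)$, $\bar z=0$ and $\gamma=1$, the integrand is $-2/t$.

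## 5 Optimality Conditions under Equality and Inequality Constraints

For (CTP), put $\bar w_j(t)=\sqrt{g_j(\bar z(t),t)}$ for $j=1,\dots,m$, and
$$M(z,w,t)=\begin{bmatrix}\nabla h(z,t)&0\\ \nabla g(z,t)&-2\operatorname{diag}(w_1,\dots,w_m)\end{bmatrix}.$$
The assumptions of [9] now take the following form.

**Definition 2** Problem (CTP) satisfies (CRCQ) at $\bar z$ if, for some $\varepsilon>0$ and a.e. $t$, the rank of $M(\cdot,\cdot,t)$ is constant on $(\bar z(t),\bar w(t))+\varepsilon B$.

**(H5)** The matrix $M(\bar z(t),\bar w(t),t)$ has rank $r$ a.e., and some fixed choice of $r$ of its rows forms a matrix $\Upsilon(t)$ with $\det[\Upsilon(t)\Upsilon(t)']\ge C$ a.e., for a constant $C>0$.

The next example satisfies our hypotheses but not the equicontinuity assumption of [9].

*Example 1* For $z\in\mathbb R^2$ and $0<t\le T=1$, let
$$\phi=-z_2,\qquad h_1=z_2-t\,(1-\cos(z_1/t)),\qquad h_2=2h_1,\qquad g_1=z_1+t.$$
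Feasibility forces $z_2\ge0$, so $\bar z=0$ is optimal, and (H1)–(H3) hold there. The first and third rows of $M$ are $(-\sin(z_1/t),1,0)$ and $(1,0,-2w_1)$, and the second is twice the first. Thus $M$ has rank two everywhere. Choosing the first and third rows gives $\det[\Upsilon(t)\Upsilon(t)']=1+4t$, so (CRCQ) and (H5) hold. However, the values of $\nabla h_1(\cdot,t)$ at $(0,0)$ and $(\pi t/2,0)$ differ by a unit vector. Hence no modulus of continuity serves for almost all $t$.

Let $I_a(t)=\{j:g_j(\bar z(t),t)=0\}$, and let
$$N(t)=\{y\in\mathbb R^n:\ \nabla h(\bar z(t),t)y=0,\ \ \nabla g_j(\bar z(t),t)'y=0\ \text{ for } j\in I_a(t)\}.$$

**Theorem 3** *Suppose that (H1)–(H3), (H5) and (CRCQ) hold at a local optimal solution $\bar z$ of (CTP). Then there are $u\in L^\infty([0,T];\mathbb R^p)$ and $v\in L^\infty([0,T];\mathbb R^m)$ such that, for a.e. $t$,*
$$\nabla\phi(\bar z(t),t)+\sum_{i=1}^pu_i(t)\nabla h_i(\bar z(t),t)+\sum_{j=1}^mv_j(t)\nabla g_j(\bar z(t),t)=0, \tag{4}$$
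$$v_j(t)\ge0,\qquad j=1,\dots,m, \tag{5}$$
$$v_j(t)g_j(\bar z(t),t)=0,\qquad j=1,\dots,m. \tag{6}$$
*Moreover, put*
$$H(t)=\nabla^2\phi(\bar z(t),t)+\sum_{i=1}^pu_i(t)\nabla^2h_i(\bar z(t),t)+\sum_{j=1}^mv_j(t)\nabla^2g_j(\bar z(t),t).$$
*For every measurable $\gamma$ with $\gamma(t)\in N(t)$ a.e., and in particular for every such $\gamma$ in $L^\infty([0,T];\mathbb R^n)$,*
$$\gamma(t)'H(t)\gamma(t)\le0\ \text{ a.e.}\qquad\text{and}\qquad\int_0^T\gamma(t)'H(t)\gamma(t)\,dt\le0. \tag{7}$$

*Proof* STEP 1: (Slack variables) Consider maximizing $P(z)$ over $(z,w)\in L^\infty([0,T];\mathbb R^{n+m})$ subject to
$$h(z(t),t)=0,\qquad g_j(z(t),t)-w_j(t)^2=0,\quad j=1,\dots,m,\qquad\text{a.e.}$$
By (H2) and Proposition 1, $\bar w\in L^\infty$, so $(\bar z,\bar w)$ is feasible. It is a local optimal solution, because the $z$-component of any feasible pair is feasible for (CTP). The constraint Jacobian is $M$. Hypotheses (H1)–(H3) carry over since $\bar w$ is bounded. Definition 1 and (H4) for this problem are exactly Definition 2 and (H5).

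Theorem 2 therefore provides $(u,v)\in L^\infty$. The $z$-component of (2) is (4). Its $w$-component is $v_j(t)\bar w_j(t)=0$ for all $j$, which gives (6). Inequality (3) becomes
$$\gamma(t)'H(t)\gamma(t)-2\sum_{j=1}^mv_j(t)\zeta_j(t)^2\le0\quad\text{a.e.} \tag{8}$$
for all measurable $(\gamma,\zeta)$ such that, a.e.,
$$\nabla h(\bar z(t),t)\gamma(t)=0,\qquad \nabla g_j(\bar z(t),t)'\gamma(t)=2\bar w_j(t)\zeta_j(t),\quad j=1,\dots,m. \tag{9}$$

STEP 2: (Sign of the multipliers) Fix $j$. Let $\zeta_j$ be the indicator function of $\{t:\bar w_j(t)=0\}$, and let $\gamma$ and the other components of $\zeta$ vanish. Then (9) holds, and (8) gives $v_j\ge0$ a.e. on this set. Off this set, $v_j=0$ a.e. by (6). This proves (5).

STEP 3: (Second order condition) Given a measurable $\gamma$ with $\gamma(t)\in N(t)$ a.e., define
$$\zeta_j(t)=\begin{cases}0,& j\in I_a(t),\\[4pt] \dfrac{\nabla g_j(\bar z(t),t)'\gamma(t)}{2\bar w_j(t)},& j\notin I_a(t).\end{cases}$$
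Then $\zeta$ is measurable and (9) holds. By (6), $v_j\zeta_j=0$ a.e. for every $j$. Thus (8) is the pointwise inequality in (7), and integration gives the other one. □

*Remark 2* The function $\zeta$ in Step 3 may be unbounded even when $\gamma$ is bounded. In Example 1, $\gamma=(1,0)'$ gives $\zeta_1(t)=1/(2\sqrt t)$. This is why Theorem 2 is stated for all measurable directions.

*Remark 3* The bounds in (H3) and (H5) are used only to place the multipliers in $L^\infty$. They play no part in the construction of the variations. The rank condition itself is that of [9]. We do not address the question in [9, Remark 5] of replacing it by a condition on the gradients of the equality and active inequality constraints alone.
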